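# Which eigenvalues does an SPD coarse space need for indefinite Helmholtz problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coarse spaces of GenEO type keep the local eigenfunctions with the smallest eigenvalues. We ask whether these are the ones that the Helmholtz equation needs. We study the $\Delta_k$-GenEO eigenproblem of Dolean, Fry and Langer for the Dirichlet problem with a bounded measurable diffusion coefficient, taking its weights equal to one across an overlap of width $\delta$. It then suffices to keep the eigenvalues within a distance $\varepsilon$ of $1/2$. A hybrid Schwarz method, with local solves from the same matrix pencil and a residual-minimising coarse solve, has an error propagator of norm at most $C\gamma^{-1}\varepsilon^{-2}e^{-c\varepsilon k\delta}$. Here $\gamma$ is the discrete inf–sup constant, $C$ depends on the overlap multiplicity and $c$ on the contrast. The subdomains may be arbitrarily large. For box decompositions overlapping by at least logarithmically many wavelengths, and for most wavenumbers, this gives robust convergence with a mesh-independent bound $O(k^{d-1}\delta^{-1}\log k)$ on the coarse dimension. For the Laplacian on fine meshes, with many generously overlapping boxes, the window width needed for contraction is determined up to the logarithm.

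## 1. Introduction

We consider iterative solvers for finite element discretisations of

$$
-\nabla\cdot(A\nabla u)-k^2u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega. \tag{1.1}
$$

The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz polygon or polyhedron. The coefficient $A$ is symmetric, bounded and uniformly positive definite, and need not be smooth.

**Domain decomposition and coarse spaces.** Two-level Schwarz methods combine solves on overlapping subdomains $\Omega_i$ of size $H$ with a solve in a coarse subspace $V_0$ of the finite element space $V^h$. The GenEO construction [1] obtains $V_0$ from local eigenproblems, and was extended to indefinite equations in [2]. Dolean, Fry and Langer [3] introduced the $\Delta_k$-GenEO eigenproblem

$$
a_{\Omega_i}(p,v)=\lambda\,(\Xi_ip,\Xi_iv)_{1,k,\Omega_i}. \tag{1.2}
$$

Here $a$ is the diffusion form, $(\cdot,\cdot)_{1,k}=a+k^2(\cdot,\cdot)$, and $\Xi_i$ multiplies by nodal weights. Neither form is indefinite, which is the sense in which the coarse space is called symmetric positive definite (SPD). Keeping all eigenvalues below $\tau$, they prove robust GMRES convergence for additive Schwarz when

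$$
H\lesssim k^{-1},\qquad \tau\gtrsim(1+C_{\rm stab})^2k^2, \tag{1.3}
$$

where $C_{\rm stab}$ is the stability constant of (1.1). Their experiments use $\tau\le0.7$ and deteriorate at high frequency, which they interpret as a limitation of SPD coarse spaces.

For large $k$, condition (1.3) does not identify which eigenfunctions matter. With $\Lambda$ the overlap multiplicity, the estimate $\inf_{z\in V_0}\|v-z\|_{1,k}^2\le\Lambda^2\tau^{-1}\|v\|_{1,k}^2$ of [3] holds for every $v\in V^h$. It therefore forces $V_0=V^h$ once $\tau>\Lambda^2$.

**A window around one half.** The rule of keeping the smallest eigenvalues is inherited from coercive problems. We ask which part of the spectrum of (1.2) is needed for (1.1). The Helmholtz form $b=a-k^2(\cdot,\cdot)$ satisfies

$$
b=2\bigl(a-\tfrac12(\cdot,\cdot)_{1,k}\bigr).
$$

Wherever $\Xi_i$ is the identity, the Helmholtz equation is thus the member $\lambda=1/2$ of the pencil (1.2). We show that, if $\Xi_i$ is the identity across the overlap, only eigenfunctions with eigenvalues near $1/2$ have to be coupled globally. All the others, including the lowest, can be left to the local solves.

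**Relation to other work.** The $H_k$-GenEO method [4] uses an indefinite eigenproblem and allows it to be posed on large subdomains. Its theory retains the condition on $\tau$ in (1.3) and small subdomains for the local solves. Two-sided thresholds were tried numerically in [4], but the theorem there keeps every eigenvalue below $\tau$.

Other robust methods use local Helmholtz-harmonic eigenfunctions [5, 6], multiscale spaces [7, 8] or piecewise polynomials [9]. A general spectral construction, conditional on stability of the coarse problem, is given in [10]. These works treat absorbing boundary conditions or layers, which we do not. For measurable coefficients, the closest dimension estimate known to us is [6, Theorem 2.16]. With oversampling proportional to $H$, it needs at least of order $(kH)^d$ functions per subdomain, hence $k^d$ in total. The hypotheses of [7, 8, 9] also give dimension at least of order $k^d$.

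Our proofs use several established ideas:

- approximation by local eigenfunctions on overlapping subdomains, from component mode synthesis [11];
- exponential weights [12] and polynomial approximation [13] to prove locality;
- the splitting of Helmholtz solutions by functional calculus [14];
- averaging an eigenvalue count over a monotone parameter, as in Wegner's estimate [15].

**Contributions.** For fixed contrast and overlap multiplicity, and weights equal to one across an overlap of width $\delta\gtrsim k^{-1}\log(k\delta/\gamma)$, we prove the following.

- With the preconditioner of Section 2.2, a window $|\lambda-\frac12|\le\varepsilon$ with $\varepsilon\sim\log(k\delta/\gamma)/(k\delta)$ gives robust convergence. No upper bound on $kH$ and no assumption on local resonances is needed (Theorem 3.1, Corollary 3.2).
- If the low eigenvalues are kept too, the Galerkin coarse problem is stable. A threshold exceeding $\frac12$ by a multiple of $\log^2(k\delta/\gamma)/(k\delta)^2$ suffices (same results).
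- On box decompositions and for most $k$, a window space of dimension $O(k^{d-1}\delta^{-1}\log k)$ suffices. This is $o(k^d)$ whenever $k\delta/\log k\to\infty$ (Corollary 5.3).
- For $A=I$, many boxes and fine meshes, a window narrower than a small multiple of $1/(kH)$ fails to give a prescribed contraction factor for at least half of the wavenumbers (Proposition 5.4).

Section 2 defines the method. Section 3 states the convergence theorem and develops the tools, and Section 4 proves it. Section 5 treats the size of the coarse space.

## 2. Functional framework and discretisation

**Assumption 2.1 (Coefficient and mesh).**

1. We have $\operatorname{diam}\Omega\le1$. The coefficient $A$ is measurable and symmetric, with $|\xi|^2\le A\xi\cdot\xi\le a_{\max}|\xi|^2$.
2. The space $V^h\subset H_0^1(\Omega)$ consists of real Lagrange elements of fixed degree on a shape-regular simplicial mesh with $kh\le1$.

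Closed elements are denoted by $E$, and the nodal interpolant by $I_h$. Unless stated otherwise, constants depend only on $d$, the degree and the shape regularity.

Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$, and put

$$
a(u,v)=\int_\Omega A\nabla u\cdot\nabla v,\qquad
b(u,v)=a(u,v)-k^2(u,v),\qquad
(u,v)_{1,k}=a(u,v)+k^2(u,v).
$$

A set in a subscript restricts the integral to that set. The matrices of $b$ and $(\cdot,\cdot)_{1,k}$ are $\mathbf B$ and $\mathbf D_k$. On every set, $|b(u,v)|\le\|u\|_{1,k}\|v\|_{1,k}$.

Let $\mu_j$ be the eigenvalues of $a$ on $V^h$ relative to $(\cdot,\cdot)$. The discrete inf–sup constant is

$$
\gamma:=\inf_{u\in V^h}\sup_{v\in V^h}\frac{b(u,v)}{\|u\|_{1,k}\|v\|_{1,k}}
=\min_j\frac{|\mu_j-k^2|}{\mu_j+k^2}\le1. \tag{2.1}
$$

Suppose that (1.1) is well posed, with $\|u\|_{1,k}\le C_{\rm stab}\|f\|$. Schatz and Wang [16] showed that the Galerkin solution then exists for small $h$, and that

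$$
\sup_{\|f\|=1}\|u-u_h\|_{1,k}\to0\qquad(h\to0). \tag{2.2}
$$

In particular, $\gamma^{-1}\le1+2k(1+C_{\rm stab})$ on fine meshes. Our convergence theorem requires only $\gamma>0$.

**Lemma 2.2 (Nodal multiplication).** *There is $C_I\ge1$ such that, if $\varphi$ has Lipschitz constant $L$ on $E$, $x\in E$ and $v\in V^h$, then*

$$
\|I_h(\varphi v)-\varphi(x)v\|_{1,k,E}\le C_I\sqrt{a_{\max}}\,L\,\|v\|_E .
$$

*Proof.* Let $h_E=\operatorname{diam}E$. In modulus, each nodal value of the difference is at most $Lh_E$ times that of $v$. By norm equivalence on the reference element, its $L^2(E)$ norm is at most $CLh_E\|v\|_E$. Now use the inverse inequality and $kh_E\le1$. ∎

### 2.1. Domain decomposition framework

Let $\Omega_1,\dots,\Omega_N$ be interiors of unions of elements, with each element belonging to at most $\Lambda$ of them. Set

$$
\widetilde V_i=\{v|_{\Omega_i}:v\in V^h\},\qquad V_i=\widetilde V_i\cap H_0^1(\Omega_i).
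$$

We regard $V_i$ as a subspace of $V^h$ by zero extension. For $v_i\in V_i$ and $v\in V^h$,

$$
\Big\|\sum_iv_i\Big\|_{1,k}^2\le\Lambda\sum_i\|v_i\|_{1,k}^2,\qquad
\sum_i\|v\|_{1,k,\Omega_i}^2\le\Lambda\|v\|_{1,k}^2. \tag{2.3}
$$

Let $\chi_i$ be real nodal weights vanishing on $\partial\Omega_i\setminus\partial\Omega$. They define $\Xi_i:\widetilde V_i\to V_i$ by $\Xi_iv=I_h(\chi_iv)$.

**Assumption 2.3 (Flat weights).** There is $\delta>0$ with

$$
\omega:=k\delta/\sqrt{a_{\max}}\ge1
$$

for which the following hold.

1. There are nonzero functions $\psi_i\ge0$ with Lipschitz constant at most $1/\delta$ and $\sum_i\psi_i=1$ on $\overline\Omega$.
2. Let $S_i$ be the union of the elements on which $\psi_i\not\equiv0$, and call $E$ *inner* for $i$ if $\operatorname{dist}(E,S_i)<\delta$. Every inner element lies in $\overline{\Omega_i}$, and $\chi_i=1$ at its nodes.
3. If $p\in\widetilde V_i$, $a_{\Omega_i}(p,p)=0$ and $\Xi_ip=0$, then $p=0$.

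Thus $\omega/2\pi$ is the overlap measured in units of the longest wavelength. Condition 3 is automatic for connected $\Omega_i$. Definition 5.1 gives an example on any $\Omega$.

Put $\Psi_iv=I_h(\psi_iv)\in V_i$. This function is supported in $S_i$ and depends only on $v|_{S_i}$, so it is also defined for $v\in\widetilde V_i$. By Lemma 2.2 and $\omega\ge1$,

$$
\sum_i\Psi_i=I\ \text{ on }V^h,\qquad \|\Psi_iv\|_{1,k,E}\le C\|v\|_{1,k,E}. \tag{2.4}
$$

**Remark 2.4 (Comparison of weights).** In [3] the $\chi_i$ themselves sum to one, whereas here the $\psi_i$ do. Multiplying $\chi_i$ by a constant only rescales the eigenvalues. The multiplicity weights of [3] are therefore covered when the multiplicity has a constant value $\nu$ at the nodes of inner elements, and the centre $1/2$ then becomes $\nu^2/2$. The minimal-overlap experiments of [3] are not covered.

### 2.2. The windowed $\Delta_k$-GenEO coarse space

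On $\widetilde V_i$ define

$$
c_i(p,v)=(\Xi_ip,\Xi_iv)_{1,k},\qquad
\tilde b_i=2a_{\Omega_i}-c_i,\qquad
s_i=2a_{\Omega_i}+c_i .
$$

The form $s_i$ is an inner product. Define $X_i$ on $\widetilde V_i$ by $s_i(X_ip,v)=\tilde b_i(p,v)$. This operator is $s_i$-self-adjoint, with spectrum in $[-1,1]$. Its eigenvectors are exactly those of (1.2), and its eigenvalues are

$$
x=\frac{2\lambda-1}{2\lambda+1}. \tag{2.5}
$$

The value $x=1$ corresponds to $\lambda=\infty$, that is, to $\ker\Xi_i$.

**Definition 2.5 (Coarse space).** For $0<\varepsilon_\pm\le\frac12$, let

$$
W=[\tfrac12-\varepsilon_-,\tfrac12+\varepsilon_+],\qquad \varepsilon=\sqrt{\varepsilon_-\varepsilon_+}.
$$

Let $U_i$ be the span of the eigenfunctions of (1.2) with $\lambda\in W$, and let $V_0=\sum_i\Xi_iU_i$.

The choice $\varepsilon_-=\frac12$ is the usual threshold rule, with $\tau=\frac12+\varepsilon_+$.

**Definition 2.6 (Preconditioner).** Let $U_i^\perp$ be the $s_i$-orthogonal complement of $U_i$. For $u\in V^h$, define $T_iu\in U_i^\perp$ and $T_{\rm loc}$ by

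$$
\tilde b_i(T_iu,v)=b(u,\Psi_iv)\quad\text{for all }v\in U_i^\perp,\qquad
T_{\rm loc}=\sum_{i=1}^N\Xi_iT_i. \tag{2.6}
$$

These problems are always uniquely solvable, because $\frac12\in W$. We consider two coarse solves $T_0:V^h\to V_0$.

- **(MR)** $T_0u$ minimises $|u-z|_*$ over $z\in V_0$, where
$$|u|_*^2=\sum_i\sup_{v\in V_i\setminus\{0\}}\frac{b(u,v)^2}{\|v\|_{1,k}^2}.$$
- **(G)** $b(T_0u,z)=b(u,z)$ for all $z\in V_0$.

The two-level operator $T$ is given by

$$
I-T=(I-T_0)(I-T_{\rm loc}).
$$

Each solve uses only a residual, so the matrix of $T$ has the form $\mathbf M^{-1}\mathbf B$. The partition of unity acts on the residual, as in the harmonic-extension variant of restricted additive Schwarz [17].

If $\mathbf E_i$ is the matrix of the inclusion $V_i\subset V^h$, the coarse matrix for (MR) is

$$
\sum_{i=1}^N\mathbf E_0^T\mathbf B\mathbf E_i\,(\mathbf E_i^T\mathbf D_k\mathbf E_i)^{-1}\,\mathbf E_i^T\mathbf B\mathbf E_0 .
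$$

It is assembled from local SPD solves. If $\frac12$ is not a local eigenvalue, (2.6) may instead be solved on all of $\widetilde V_i$. This changes $T_{\rm loc}u$ by an element of $V_0$ and leaves $T$ unchanged.

## 3. Statement of the main result and theoretical tools

**Theorem 3.1 (Convergence with a spectral window).** *There are constants $C_*,c_*>0$ with the following property. Let Assumptions 2.1 and 2.3 hold, let $\gamma>0$, and put*

$$
q:=\frac{C_*\Lambda^2}{\gamma\,\varepsilon^2}\,e^{-c_*\varepsilon\omega}. \tag{3.1}
$$

1. *With the coarse solve (MR), $\|I-T\|_{1,k}\le q$.*
2. *If $\varepsilon_-=\frac12$ and $q<1$, the inf–sup constant of $b$ on $V_0$ is at least $\gamma/2$, and $\|I-T\|_{1,k}\le q$ also holds with (G).*

*In either case, GMRES for $\mathbf M^{-1}\mathbf B\mathbf u=\mathbf M^{-1}\mathbf f$ in the $\mathbf D_k$ inner product satisfies*

$$
\|\mathbf r^{(n)}\|_{\mathbf D_k}\le q^n\|\mathbf r^{(0)}\|_{\mathbf D_k}.
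$$

**Corollary 3.2 (Explicit conditions).** *Under the same assumptions, let $\varepsilon_0=C_0\,\omega^{-1}\log(2\Lambda\omega/\gamma)$ with a sufficiently large constant $C_0$, and suppose that $\varepsilon_0\le\frac12$. Then $q\le\frac12$ for each of the selection rules*

$$
|\lambda-\tfrac12|\le\varepsilon_0\qquad\text{and}\qquad \lambda\le\tfrac12+2\varepsilon_0^2 .
$$

*Proof.* Both rules have $\varepsilon=\varepsilon_0\ge1/\omega$. With $Y=2\Lambda\omega/\gamma\ge2$, formula (3.1) gives $q\le C_*Y^{2-c_*C_0}$. ∎

**Remark 3.3 (Interpretation).** The stability constant enters these conditions only through its logarithm, and the subdomain diameters do not enter. In exchange, the overlap must contain logarithmically many of the longest wavelengths. Unlike (1.3), the conditions therefore depend explicitly on the contrast.

**Roadmap of the estimates.** Define the global counterparts of $s_i$ and $X_i$ on $V^h$ by

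$$
s=2a+(\cdot,\cdot)_{1,k},\qquad s(Xu,v)=b(u,v).
$$

Then $X$ is $s$-self-adjoint, $\|X\|_s\le1$, and $\|u\|_{1,k}\le\|u\|_s\le\sqrt3\|u\|_{1,k}$. We first show that powers of $X_i$ carry little energy from $S_i$ to the edge of the inner region. It follows that polynomials in $X$ can be assembled from the same polynomials in the $X_i$. We then choose a polynomial that equals one at $x=0$ and is small outside the window.

### 3.1. Decay across the overlap

Since $\Xi_i$ acts node by node, $s_i$ and $\tilde b_i$ are sums of element contributions $s_{i,E}$ and $\tilde b_{i,E}$, which depend only on restrictions to $E$. On inner elements these coincide with $s_E$ and $b_E$. On every element of $\Omega_i$,

$$
|\tilde b_{i,E}(p,v)|\le\|p\|_{s_i,E}\|v\|_{s_i,E},\qquad
\|\Xi_ip\|_{1,k,E}\le\|p\|_{s_i,E}. \tag{3.2}
$$

Define $J_i:V^h\to\widetilde V_i$ by

$$
s_i(J_iu,v)=s(u,\Psi_iv)\qquad\text{for all }v\in\widetilde V_i.
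$$

Set

$$
\alpha=\frac{\omega}{11C_I},\qquad
\rho_i(x)=\min\Bigl\{1,\frac{\operatorname{dist}(x,S_i)}{\delta}\Bigr\},\qquad
w_E=\max_Ee^{\alpha\rho_i}.
$$

**Lemma 3.4 (Weighted estimate).** *For $u\in V^h$ and $j\ge0$,*

$$
\sum_{E\subset\overline{\Omega_i}}w_E^2\,\|X_i^jJ_iu\|_{s_i,E}^2\le C\,4^j\|u\|_{s,\Omega_i}^2 .
$$

*Proof.* Suppose that $p\in\widetilde V_i$ and numbers $m_E\ge0$ satisfy $|s_i(p,v)|\le\sum_Em_E\|v\|_{s_i,E}$ for all $v\in\widetilde V_i$. We claim that

$$
\sum_Ew_E^2\|p\|_{s_i,E}^2\le4\sum_Ew_E^2m_E^2. \tag{3.3}
$$

Take $v=I_h(e^{2\alpha\rho_i}p)$. On an element that is not inner, $\rho_i\equiv1$, so $v=w_E^2p$. On an inner element, $e^{2\alpha\rho_i}$ has Lipschitz constant at most $2\alpha w_E^2/\delta$, and Lemma 2.2 gives

$$
\|v-w_E^2p\|_{s_i,E}\le\frac{2\sqrt3\,C_I\alpha}{\omega}\,w_E^2\,k\|p\|_E\le\tfrac13w_E^2\|p\|_{s_i,E}.
$$

Consequently,

$$
\tfrac23\sum_Ew_E^2\|p\|_{s_i,E}^2\le s_i(p,v)\le\tfrac43\sum_Ew_E^2m_E\|p\|_{s_i,E},
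$$

and Cauchy–Schwarz proves (3.3).

For $p=J_iu$, estimate (2.4) allows $m_E=C\|u\|_{s,E}$ on $S_i$, where $w_E=1$, and $m_E=0$ elsewhere. This proves the case $j=0$. For $p=X_i^{j+1}J_iu$, estimate (3.2) allows $m_E=\|X_i^jJ_iu\|_{s_i,E}$. Induction completes the proof. ∎

### 3.2. A localised functional calculus

For a bounded function $F$ on $[-1,1]$, define

$$
F^{\rm loc}=\sum_i\Xi_iF(X_i)J_i .
$$

By (2.3), (3.2) and Lemma 3.4 with $j=0$,

$$
\|F^{\rm loc}\|_s\le C\Lambda\sup|F|. \tag{3.4}
$$

For a polynomial $F=\sum_jF_jx^j$, put $\langle F\rangle=\sum_j2^j|F_j|$. This norm is submultiplicative.

**Lemma 3.5 (Localisation of polynomials).** *Every polynomial $F$ satisfies*

$$
\|F(X)-F^{\rm loc}\|_s\le C\Lambda\langle F\rangle e^{-\alpha/2}.
$$

*Proof.* Fix $u,v\in V^h$. Write $p_j^i=X_i^jJ_iu$ and $u_j=\sum_i\Xi_ip_j^i$.

For each $i$, let $\zeta_i=\max\{0,2\rho_i-1\}$, and split $v=v_i'+v_i''$ with $v_i''=I_h(\zeta_iv)$. The function $v_i'$ equals $v$ on $S_i$ and vanishes on all elements that are not inner. Hence $\Psi_iv_i'=\Psi_iv$, and for $p\in\widetilde V_i$,

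$$
s(\Xi_ip,v_i')=s_i(p,v_i'),\qquad b(\Xi_ip,v_i')=\tilde b_i(p,v_i').
$$

The definitions of $J_i$ and $X_i$ now give

$$
\begin{aligned}
s(\Xi_ip_0^i,v)-s(u,\Psi_iv)&=s(\Xi_ip_0^i,v_i''),\\
s(\Xi_ip_{j+1}^i,v)-b(\Xi_ip_j^i,v)&=s(\Xi_ip_{j+1}^i,v_i'')-b(\Xi_ip_j^i,v_i'').
\end{aligned}
$$

Only elements of $\Omega_i$ on which $\zeta_i\not\equiv0$ contribute to the right-hand sides. On these elements $w_E\ge e^{\alpha/2}$, and $\|v_i''\|_{s,E}\le C\|v\|_{s,E}$ by Lemma 2.2. By (3.2) and Lemma 3.4, the right-hand sides are therefore bounded in modulus by

$$
C2^je^{-\alpha/2}\|u\|_{s,\Omega_i}\|v\|_{s,\Omega_i},
$$

with $j=0$ for the first. Sum over $i$, use $\sum_i\Psi_i=I$ and (2.3), and take the supremum over $v$. With $\kappa=C\Lambda e^{-\alpha/2}\|u\|_s$, we obtain

$$
\|u_0-u\|_s\le\kappa,\qquad \|u_{j+1}-Xu_j\|_s\le2^j\kappa .
$$

Since $\|X\|_s\le1$, induction gives $\|u_j-X^ju\|_s\le2^j\kappa$. The result follows from $F^{\rm loc}u=\sum_jF_ju_j$. ∎

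### 3.3. Polynomial filters

Under (2.5), the window $W$ becomes

$$
\widehat W=[-t_-,t_+],\qquad t_-=\frac{\varepsilon_-}{1-\varepsilon_-},\qquad t_+=\frac{\varepsilon_+}{1+\varepsilon_+}.
$$

We have $\varepsilon^2\le t_\pm\le1$ and $t_-t_+\ge\frac23\varepsilon^2$. If $F$ vanishes outside $\widehat W$, then $F^{\rm loc}$ maps into $V_0$.

**Lemma 3.6 (Filters).** *There is a polynomial $F$ such that*

$$
F(0)=1,\qquad \langle F\rangle\le e^{\alpha/4},\qquad
|F|\le3e^{-\alpha\varepsilon/24}\ \text{ on }[-1,1]\setminus\widehat W .
$$

*If $\varepsilon_-=\frac12$, it can be chosen to satisfy $F\ge1$ on $[-1,0]$ as well.*

*Proof.* If $\varepsilon_-<\frac12$, let $y(x)=1-(x+t_-)(x-t_+)$. If $\varepsilon_-=\frac12$, so that $t_-=1$, let $y(x)=1+t_+-x$. In both cases

$$
y(0)=1+t_-t_+,\qquad \langle y\rangle\le8,\qquad |y|\le1\ \text{ on }[-1,1]\setminus\widehat W .
$$

Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m=\lfloor\alpha/12\rfloor$, and put

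$$
F=\frac{\mathrm{Ch}_m(y)}{\mathrm{Ch}_m(y(0))}.
$$

The three-term recurrence gives $\langle\mathrm{Ch}_m(y)\rangle\le17^m\le e^{\alpha/4}$, and the denominator is at least one. Moreover,

$$
\mathrm{Ch}_m(y(0))\ge\tfrac12\bigl(1+\sqrt{2t_-t_+}\bigr)^m\ge\tfrac12(1+\varepsilon)^m\ge\tfrac12e^{m\varepsilon/2}\ge\tfrac13e^{\alpha\varepsilon/24},
$$

which proves the bound outside $\widehat W$. In the second case $y\ge y(0)$ on $[-1,0]$, and $\mathrm{Ch}_m$ is nondecreasing on $[1,\infty)$. ∎

## 4. Proof of the main result

The central estimate says that the error left by the local solves lies almost entirely in $V_0$. Distances are measured in $\|\cdot\|_{1,k}$. Let $V_-$ be the span of the discrete eigenfunctions with $\mu_j<k^2$. It is also the negative spectral subspace of $X$.

**Lemma 4.1 (Coarse approximation).** *With $\eta=C\Lambda\varepsilon^{-2}e^{-\alpha\varepsilon/24}$,*

$$
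\operatorname{dist}(u-T_{\rm loc}u,V_0)\le\eta\|u\|_{1,k}\qquad\text{for all }u\in V^h. \tag{4.1}
$$

*If $\varepsilon_-=\frac12$, then also*

$$
\operatorname{dist}(u,V_0)\le\eta\|u\|_{1,k}\qquad\text{for all }u\in V_-. \tag{4.2}
$$

*Proof. Step 1 (The local solves).* Let $\mathbf 1_{\rm in}$ be the indicator function of $\widehat W$, and let $\mathbf 1_{\rm out}=1-\mathbf 1_{\rm in}$. Put $\Phi(x)=1/x$ outside $\widehat W$ and $\Phi=0$ on $\widehat W$, so that $|\Phi|\le\varepsilon^{-2}$. Since

$$
b(u,\Psi_iv)=s(Xu,\Psi_iv)=s_i(J_iXu,v),
$$

equation (2.6) means that $T_i=\Phi(X_i)J_iX$. Thus $T_{\rm loc}=\Phi^{\rm loc}X$.

*Step 2 (Splitting).* Take $F$ from Lemma 3.6. Then $G=(1-F)/x$ is a polynomial with $\langle G\rangle\le\langle F\rangle$, and

$$
u=F(X)u+G(X)Xu,\qquad G\mathbf 1_{\rm out}=\Phi-F\Phi .
$$

The function $z=(F\mathbf 1_{\rm in})^{\rm loc}u+(G\mathbf 1_{\rm in})^{\rm loc}Xu$ belongs to $V_0$, and

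$$
\begin{aligned}
u-T_{\rm loc}u-z={}&\bigl(F(X)-F^{\rm loc}\bigr)u+\bigl(G(X)-G^{\rm loc}\bigr)Xu\\
&+(F\mathbf 1_{\rm out})^{\rm loc}u-(F\Phi)^{\rm loc}Xu .
\end{aligned}
$$

By Lemma 3.5, the first two terms have norm at most $C\Lambda e^{-\alpha/4}\|u\|_s$. By (3.4), the last two have norm at most $C\Lambda\varepsilon^{-2}e^{-\alpha\varepsilon/24}\|u\|_s$. This proves (4.1).

*Step 3 (The negative subspace).* Let $\varepsilon_-=\frac12$ and $u\in V_-$. Since $F\ge1$ on $[-1,0]$, we can write $u=F(X)v$ with $\|v\|_s\le\|u\|_s$. Then

$$
u-(F\mathbf 1_{\rm in})^{\rm loc}v=\bigl(F(X)-F^{\rm loc}\bigr)v+(F\mathbf 1_{\rm out})^{\rm loc}v,
$$

and the same bounds prove (4.2). ∎

*Proof of Theorem 3.1. Step 1 (Residual minimisation).* By (2.3), $|u|_*\le\sqrt\Lambda\|u\|_{1,k}$. By (2.4),

$$
b(u,v)=\sum_ib(u,\Psi_iv)\le C\sqrt\Lambda\,|u|_*\|v\|_{1,k},
$$

so $\gamma\|u\|_{1,k}\le C\sqrt\Lambda|u|_*$. Thus $|\cdot|_*$ is a Hilbert norm, (MR) defines a linear projection, and

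$$
\|v-T_0v\|_{1,k}\le C\Lambda\gamma^{-1}\operatorname{dist}(v,V_0).
$$

Taking $v=u-T_{\rm loc}u$ and using (4.1) gives $\|I-T\|_{1,k}\le C\Lambda\eta/\gamma$. Set $c_*=1/(264C_I)$, and choose $C_*$ so that $q$ dominates both this bound and $4\eta/\gamma$. This proves part 1.

*Step 2 (Galerkin coarse solve).* Let $\varepsilon_-=\frac12$ and $q<1$, so that $\eta\le\gamma/4$. Let $P_0$ be the $(\cdot,\cdot)_{1,k}$-orthogonal projection onto $V_0$. For $u\in V_-$, (2.1) and (4.2) give

$$
b(P_0u,P_0u)=b(u,u)+b(P_0u-u,P_0u+u)
\le-\tfrac\gamma2\|u\|_{1,k}^2\le-\tfrac\gamma2\|P_0u\|_{1,k}^2 .
$$

In particular, $P_0$ is injective on $V_-$. Put $n_-=\dim V_-$ and consider the eigenvalues of $b$ relative to $(\cdot,\cdot)_{1,k}$. By the min–max principle, the first $n_-$ eigenvalues on $V_0$ are at most $-\gamma/2$. Any remaining ones are at least the $(n_-+1)$st eigenvalue on $V^h$, which is at least $\gamma$.

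The coarse inf–sup constant is therefore at least $\gamma/2$, and $\|I-T_0\|_{1,k}\le3/\gamma$. Since $I-T_0$ vanishes on $V_0$, (4.1) yields $\|I-T\|_{1,k}\le3\eta/\gamma\le q$.

*Step 3 (GMRES).* Use the polynomial $(1-z)^n$ in the minimisation property of GMRES. ∎

## 5. Size of the coarse space

We count the retained eigenvalues for a specific decomposition.

**Definition 5.1 (Box decomposition).** Let $2h\le\delta\le H\le1$, and tile $\mathbb R^d$ by the cubes $Q_i$ of a Cartesian grid of spacing $H$. Let $Q_i(t)$ be the concentric open cube of side $H+2t\delta$, and keep the indices for which $Q_i(1)$ meets $\Omega$.

- $\psi_i(x)$ is the mean of the indicator function of $Q_i$ over $x+[-\delta,\delta]^d$.
- $\Omega_i$ is the interior of the union of the elements that meet $Q_i(5)$.
- $\chi_i(x)=\min\{1,\max\{0,4-\operatorname{dist}_\infty(x,Q_i)/\delta\}\}$.

The $\psi_i$ sum to one on $\overline\Omega$ and have Lipschitz constant at most $\sqrt d/(2\delta)$. Inner elements lie in $Q_i(3)$, where $\chi_i=1$. Every $p\in\widetilde V_i$, extended by zero outside $\Omega$, belongs to $H^1(Q_i(5))$. If $\nabla p=0$ and $\Xi_ip=0$, then $p$ is constant on that cube and zero on $S_i$, so $p=0$. Thus Assumption 2.3 holds whenever $\omega\ge1$. Also,

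$$
\Omega_i\subset Q_i(6),\qquad \Lambda\le14^d,\qquad N\le(5/H)^d .
$$

We keep the mesh, the decomposition and $W$ fixed, and let $k$ vary in $[K,2K]$. Let $n_0(k)=\sum_i\dim U_i$, so that $\dim V_0\le n_0(k)$.

**Theorem 5.2 (Eigenvalue count).** *There is a constant $C_1$ such that the following holds for a box decomposition under Assumption 2.1, if $2Kh\le1$ and $K\delta\ge C_1a_{\max}$. If $\varepsilon_+\le\frac14$, then $n_0(k)\le Ck^d$ for every $k\in[K,2K]$. If $\varepsilon_-=\varepsilon_+=\varepsilon\le\frac14$, then*

$$
\frac1K\int_K^{2K}n_0(k)\,\mathrm dk\le C\varepsilon K^d. \tag{5.1}
$$

**Corollary 5.3 (Most wavenumbers).** *In the setting of Theorem 5.2, let $K\ge2$ and*

$$
\varepsilon_-=\varepsilon_+=\varepsilon=C_2\sqrt{a_{\max}}\,\frac{\log K}{K\delta},
$$

*with a sufficiently large constant $C_2$. Suppose that $\varepsilon\le\frac14$, and let $\vartheta\in[1/K,1)$. For all $k\in[K,2K]$ outside a set of measure at most $\vartheta K$, the matrix $\mathbf B$ is invertible and the method with (MR) satisfies*

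$$
\|I-T\|_{1,k}\le\frac1K,\qquad
\dim V_0\le\frac{C\sqrt{a_{\max}}}{\vartheta}\,\frac{K^{d-1}\log K}{\delta}.
$$

The corollary needs no stability hypothesis. Its exceptional set may depend on the coefficient, the mesh and the decomposition. The next result shows that, for $\delta\sim H$, at most the logarithm can be removed from $\varepsilon$.

**Proposition 5.4 (Narrower windows).** *Let $A=I$ and $q_0\in(0,1)$. There is $c_0>0$, depending also on $q_0$ and $\Omega$, with the following property. Consider box decompositions with*

$$
H\le c_0,\qquad K\delta\ge1/c_0,\qquad \varepsilon_-=\varepsilon_+\le\frac{c_0}{KH},
$$

*on a shape-regular sequence of meshes with $h\to0$. On every sufficiently fine mesh, there is a subset of $[K,2K]$ of measure at least $K/2$ on which $\|I-T\|_{1,k}>q_0$ for every linear $T_0:V^h\to V_0$.*

### 5.1. Upper bounds

**Lemma 5.5 (Mass of the low modes).** *If $C_1$ is large enough, $kh\le1$ and $k\delta\ge C_1a_{\max}$, then every $p\in\widetilde V_i$ with $a_{\Omega_i}(p,p)\le\frac34c_i(p,p)$ satisfies*

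$$
\|\Xi_ip\|_{1,k}\le50\,k\|\Xi_ip\| .
$$

*Proof.* Let $t=c/\sqrt{a_{\max}}$, with $c\le\frac12$ to be chosen. For $C_1\ge1/c$ we have $h\le1/k\le t\delta$. Put $Q^+=Q_i(4+t)$ and $Q^-=Q_i(4-2t)$.

Elements on which $\Xi_ip\not\equiv0$ lie in $Q^+$. Since $0\le\chi_i\le1$ and $\chi_i$ has Lipschitz constant $1/\delta$, Lemma 2.2 gives

$$
\|\Xi_ip\|_a\le\|p\|_{a,\Omega_i}+C_I\sqrt{a_{\max}}\,\delta^{-1}\|p\|_{Q^+}.
$$

In one dimension, $\|g\|_{(0,\ell)}\le\|g\|_{(-\ell,0)}+\ell\|g'\|_{(-\ell,\ell)}$. Applying this with $\ell=3t\delta$ in each coordinate direction in turn gives

$$
\|p\|_{Q^+}\le C\bigl(\|p\|_{Q^-}+t\delta\|\nabla p\|_{Q^+}\bigr).
$$

On every element meeting $Q^-$ we have $\chi_i\ge t$, so $\|p\|_{Q^-}\le Ct^{-1}\|\Xi_ip\|$. Combining these three estimates,

$$
\|\Xi_ip\|_a\le(1+Cc)\|p\|_{a,\Omega_i}+\frac{Ca_{\max}}{c\,\delta}\|\Xi_ip\| .
$$

Choose $c$ so that $Cc\le0.1$, and then $C_1$ so that the last coefficient is at most $k$. Since $1.1\cdot\sqrt3/2<0.96$,

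$$
\|\Xi_ip\|_{1,k}\le\|\Xi_ip\|_a+k\|\Xi_ip\|\le0.96\|\Xi_ip\|_{1,k}+2k\|\Xi_ip\| .
$$

Rearranging proves the claim. ∎

*Proof of Theorem 5.2. Step 1 (Eigenvalues up to $3/4$).* The operator $\Xi_i$ is injective on the span of the eigenfunctions with $\lambda\le\frac34$. By Lemma 5.5, the image is a subspace of $H_0^1(Q_i(5))$ on which $\|\nabla v\|\le50k\|v\|$. This cube has side at most $11H$. Comparison with its Dirichlet eigenvalues bounds the dimension by $(550kH/\pi)^d$. Summing over $i$, at most $Ck^d$ local eigenvalues lie in $[0,\frac34]$.

*Step 2 (Motion of an eigenvalue).* Order the local eigenvalues as $\lambda_1^i(k)\le\lambda_2^i(k)\le\dots$. They are continuous in $k$ and satisfy the min–max principle for the quotient $a_{\Omega_i}/c_i$.

Let $K\le k\le k'\le2K$ and $\lambda_\ell^i(k)\le\frac34$. On the span of the first $\ell$ eigenfunctions at $k$, Lemma 5.5 gives

$$
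\|\Xi_ip\|_{1,k'}^2=\|\Xi_ip\|_{1,k}^2+(k'^2-k^2)\|\Xi_ip\|^2
\ge\Bigl(1+\frac{k'^2-k^2}{2500k^2}\Bigr)\|\Xi_ip\|_{1,k}^2 .
$$

Hence

$$
\lambda_\ell^i(k')\le\Bigl(1+\frac{k'^2-k^2}{2500k^2}\Bigr)^{-1}\lambda_\ell^i(k). \tag{5.2}
$$

*Step 3 (Averaging).* If both eigenvalues in (5.2) lie in $W$, their ratio is at most $(1+2\varepsilon)/(1-2\varepsilon)\le1+8\varepsilon$. This forces $k'-k\le10^4\varepsilon k$. Each pair $(i,\ell)$ therefore contributes at most $C\varepsilon K$ to $\int_K^{2K}n_0(k)\,\mathrm dk$.

By (5.2), a contributing pair has $\lambda_\ell^i(2K)\le\frac34$. Step 1 shows that there are at most $CK^d$ such pairs, which proves (5.1). ∎

*Proof of Corollary 5.3.* By (2.1),

$$
\gamma\ge\min_j\frac{|\sqrt{\mu_j}-k|}{\sqrt{\mu_j}+k}.
$$

If $\gamma<t\le\frac13$, then $k$ is within $6Kt$ of some $\sqrt{\mu_j}\le4K$. Since $\Omega$ lies in a unit cube and $A\ge I$, there are at most $(4K/\pi)^d$ such eigenvalues. Hence $\gamma\ge cK^{-d-1}$ outside a set of measure at most $\frac12\le\vartheta K/2$.

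Outside this set, $\varepsilon\omega\ge C_2\log K$ and $\varepsilon^{-1}\le K$ give $q\le CK^{d+3-c_*C_2}$. This is at most $1/K$ when $C_2$ is large. Finally, (5.1) and Markov's inequality give $n_0(k)\le C\varepsilon K^d/\vartheta$ outside a further set of measure at most $\vartheta K/2$. ∎

### 5.2. Lower bound on the width

The argument counts almost orthogonal plane waves, in the spirit of the separability bounds of [18].

*Proof of Proposition 5.4.* Constants in this proof may depend on $q_0$ and $\Omega$.

*Step 1 (Cut-offs).* Choose $\varphi,\zeta\in C_c^\infty((0,1)^d)$ with values in $[0,1]$, such that $\int\varphi^2>q_0^2$ and $\zeta=1$ near $\operatorname{supp}\varphi$. Choose $R$ so that $\zeta=1$ within distance $25/R$ of $\operatorname{supp}\varphi$, and let $L=RH$.

For small $c_0$, the domain contains at least $cH^{-d}$ disjoint cubes of side $L$. Let $\varphi_j,\zeta_j$ be the rescaled copies of $\varphi,\zeta$ on these cubes, and put $\Sigma=\bigcup_j\operatorname{supp}\varphi_j$.

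*Step 2 (A test space).* Let $M$ be a large constant, and take $c_0$ so small that $KL\ge M$. Choose a set $\mathcal D=-\mathcal D$ of at least $c(KL/M)^{d-1}$ unit vectors with mutual distances at least $M/(KL)$. Let $Z_k$ consist of the functions

$$
u=\sum_j\zeta_jg_j,\qquad
g_j(x)=\sum_{\xi\in\mathcal D}\beta_{j,\xi}\,e^{\mathrm ik\xi\cdot x},\qquad
\beta_{j,-\xi}=\overline{\beta_{j,\xi}} .
$$

The points $kL\xi$ are $M$-separated, and the Fourier transform of $\varphi^2$ decays rapidly. Expanding the squares and bounding the off-diagonal terms by their row sums gives

$$
\int\varphi_j^2\bigl(|\nabla g_j|^2+k^2g_j^2\bigr)
=2k^2L^d\Bigl(\int\varphi^2+O(M^{-1})\Bigr)\sum_\xi|\beta_{j,\xi}|^2 .
$$

The same formula holds for $\zeta$. Similarly, $\|g_j\nabla\zeta_j\|^2\le CM^{-2}k^2L^d\sum_\xi|\beta_{j,\xi}|^2$. Since $\int\zeta^2\le1$, we can fix $M$ and $q_1>q_0$ such that, for all $k\in[K,2K]$,

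$$
\|u\|_{1,k,\Sigma}\ge q_1\|u\|_{1,k}\quad(u\in Z_k),\qquad \dim Z_k\ge cK^{d-1}/H .
$$

*Step 3 (Discretisation).* Define $u_h\in V^h$ by $b(u_h,v)=b(u,v)$ for all $v\in V^h$. Suppose that $k^2$ is not a Dirichlet eigenvalue of $\Omega$. By (2.2), on all sufficiently fine meshes $\mathbf B$ is invertible and

$$
\|u_h\|_{1,k,\Sigma}>q_0\|u_h\|_{1,k}\qquad(u\in Z_k\setminus\{0\}). \tag{5.3}
$$

For each mesh, the wavenumbers with these two properties form a relatively open subset of $[K,2K]$. By dominated convergence, its measure is eventually at least $3K/4$.

For small $c_0$, (5.1) and Markov's inequality also give $\dim V_0<\dim Z_k$ on a set of measure at least $3K/4$. Take $k$ in the intersection of these two sets.

*Step 4 (An uncorrected error).* We have $\operatorname{diam}\Omega_i\le13\sqrt d\,H<25H$. If $\overline{\Omega_i}$ meets $\Sigma$, every $u\in Z_k$ therefore solves the homogeneous Helmholtz equation in $\Omega_i$. Hence $b(u_h,\Psi_iv)=0$ for all $v$, and $T_iu_h=0$. It follows that $T_{\rm loc}u_h$ and its gradient vanish on $\Sigma$.

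Since $\dim V_0<\dim Z_k$, there is $u\in Z_k\setminus\{0\}$ with $T_0(I-T_{\rm loc})u_h=0$. For this function, (5.3) gives

$$
\|(I-T)u_h\|_{1,k}=\|(I-T_{\rm loc})u_h\|_{1,k}\ge\|u_h\|_{1,k,\Sigma}>q_0\|u_h\|_{1,k}. \qquad\blacksquare
$$

## 6. Conclusion and discussion

The definiteness of the $\Delta_k$-GenEO eigenproblem is not in itself an obstacle at high frequency. With flat weights, sufficient overlap and the preconditioner of Definition 2.6, a window of width $O(\log(k\delta/\gamma)/(k\delta))$ around $1/2$ contains all that has to be coupled globally. For fixed contrast, box decompositions and most wavenumbers, this yields a coarse space of dimension $O(k^{d-1}\delta^{-1}\log k)$, with no smoothness assumption on the coefficient.

The smaller coarse problem is paid for by larger local problems. Interior eigenvalues must also be computed, although shift-and-invert at $\lambda=1/2$ uses the same matrix as the local solves. The results concern exact arithmetic, the constants have not been optimised, and we have not tested the method numerically.

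Three questions remain open. We do not know whether the logarithm in the window width is necessary. We have proved stability of the Galerkin coarse solve only when the low modes are retained. Finally, absorbing boundary conditions would need a substitute for the self-adjoint functional calculus used here.

## References

1. N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, R. Scheichl, Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps, *Numer. Math.* 126 (2014).
2. N. Bootland, V. Dolean, I. G. Graham, C. Ma, R. Scheichl, Overlapping Schwarz methods with GenEO coarse spaces for indefinite and non-self-adjoint problems, *IMA J. Numer. Anal.* 43 (2023).
3. V. Dolean, M. Fry, M. Langer, Can Symmetric Positive Definite (SPD) coarse spaces perform well for indefinite Helmholtz problems?, arXiv:2403.18378.
4. T. Chaumont-Frelet, V. Dolean, M. Fry, I. G. Graham, M. Langer, Spectral coarse spaces based on indefinite operators: the $H_k$-GenEO method, arXiv:2605.31552.
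5. Q. Hu, Z. Li, A hybrid two-level weighted Schwarz method for Helmholtz equations, *SIAM J. Numer. Anal.* 63 (2025).
6. C. Ma, C. Alber, R. Scheichl, Y. Zhang, Two-level restricted additive Schwarz preconditioner based on multiscale spectral generalized FEM for heterogeneous Helmholtz problems, arXiv:2409.06533.
7. P. Lu, X. Xu, B. Zheng, J. Zou, Two-level hybrid Schwarz preconditioners for the Helmholtz equation with high wave number, *SIAM J. Numer. Anal.* 63 (2025).
8. S. Fu, S. Gong, G. Li, Y. Liao, Robust edge multiscale space based hybrid Schwarz preconditioner for high-frequency Helmholtz problems, arXiv:2610.41095.
9. J. Galkowski, E. A. Spence, P.-H. Tournier, Two-level hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation, arXiv:2610.11774.
10. E. Parolin, F. Nataf, Coarse spaces using extended generalized eigenproblems for heterogeneous Helmholtz problems, arXiv:2512.01002.
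11. I. Charpentier, F. De Vuyst, Y. Maday, Méthode de synthèse modale avec une décomposition de domaine par recouvrement, *C. R. Acad. Sci. Paris Sér. I* 322 (1996).
12. J. M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.* 34 (1973).
13. S. Demko, W. F. Moss, P. W. Smith, Decay rates for inverses of band matrices, *Math. Comp.* 43 (1984).
14. J. Galkowski, D. Lafontaine, E. A. Spence, J. Wunsch, Decompositions of high-frequency Helmholtz solutions via functional calculus, and application to the finite element method, arXiv:2102.13081.
15. F. Wegner, Bounds on the density of states in disordered systems, *Z. Phys. B* 44 (1981).
16. A. H. Schatz, J. Wang, Some new error estimates for Ritz–Galerkin methods with minimal regularity assumptions, *Math. Comp.* 65 (1996).
17. X.-C. Cai, M. Sarkis, A restricted additive Schwarz preconditioner for general sparse linear systems, *SIAM J. Sci. Comput.* 21 (1999).
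18. B. Engquist, H. Zhao, Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit, *Comm. Pure Appl. Math.* 71 (2018).
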